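# Global Convergence of Growing Multi-Hyperplane Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A Multi-hyperplane Machine (MM) can represent any labeling of a finite data set, but its training problem is non-convex. The Growing Adaptive MM (GAMM) occasionally duplicates a hyperplane during Stochastic Gradient Descent (SGD), which greatly improves accuracy in experiments. In this paper we prove that duplication is enough for global convergence. We consider online GAMM with a periodic removal of unused hyperplanes, and with sufficiently small regularization and duplication probability. On every two-class distribution with finite support, and from every initial model, the hinge risk converges almost surely to its minimum over all functions, at the asymptotic rate $O(\ln t/t)$. The model is a Bayes classifier from some iteration onward. The duplicates are exact, no noise is injected, and the data need not be separable or in general position. Without duplication, the same algorithm can fail forever on three collinear points.

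## 1. Introduction

The perceptron convergence theorem (Novikoff, 1962) guarantees that an additive update finds a separating hyperplane whenever one exists. Similar updates have been applied to models with several hyperplanes per class since the work of Duda & Fossum (1966). Large-margin versions include the Multi-hyperplane Machine (MM) of Aiolli & Sperduti (2005), the Adaptive MM (AMM) of Wang et al. (2011), and the Convex Polytope Machine of Kantchelian et al. (2014). These methods come without a guarantee of global optimality.

Djuric et al. (2020) asked whether the accuracy of MM is limited by the model or by its training. They showed that the model can fit any consistent training set, and proposed Growing AMM (GAMM), which duplicates hyperplanes at random during SGD. GAMM does well on checkerboard problems where AMM fails. However, their regret bound concerns a convex surrogate in which the assignment of examples to hyperplanes is frozen, and it counts duplication as a source of error. It leaves open whether duplication overcomes the local optima of the actual problem.

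Results for related models do not answer this question. SGD on non-smooth objectives is known to approach critical points (Davis et al., 2020), which can be poor. For Learning Vector Quantization, Baras & LaVigna (1990) proved convergence to locally stable equilibria, and Bayes consistency of a modified rule in a limit of its parameters. Iterative methods for max-affine functions (Ghosh et al., 2019; Kim & Lee, 2023) and for their differences (Kanj & Lee, 2026) converge locally, under a correctly specified model and assumptions on the inputs. For neural networks, global guarantees have been obtained from wide random initializations (Allen-Zhu et al., 2019), from birth and death of neurons in a mean-field limit (Rotskoff et al., 2019), and from splitting neurons along computed eigenvectors (Wu et al., 2020, building on Liu et al., 2019). A GAMM duplicate receives no such help. It is an exact copy, and only ordinary SGD steps can separate it from its parent.

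In this paper we show that those steps suffice. We prove that GAMM reaches the global minimum of the hinge risk on every finite two-class data set, while AMM need not. To our knowledge, this is the first global convergence theorem for SGD training of multi-hyperplane classifiers on arbitrary data. The guarantee is asymptotic, and we do not prove a polynomial bound on the training time.

## 2. Preliminaries and background

In this section we define the model and the training algorithm, and rewrite the algorithm in the form used in the proofs.

### 2.1. Multi-hyperplane Machines

Let $\mathcal D$ be a distribution on $n$ distinct examples $(\mathbf x_s,y_s)\in\mathbb R^D\times\{-1,+1\}$, with probabilities $\omega_s>0$. The uniform distribution on a training set is a special case. We assume that $\|\mathbf x_s\|\le1$, and that the last feature is a positive constant that supplies the bias term. A feature vector may appear with both labels.

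A model $\mathbf W$ holds, for each class $\sigma=\pm1$, finitely many stored weights and an unlimited supply of zero weights. We define

$$g^\sigma(\mathbf x)=\max_{\mathbf w\text{ of class }\sigma}\mathbf w^\top\mathbf x,\qquad f(\mathbf x)=g^+(\mathbf x)-g^-(\mathbf x).$$

The model predicts $+1$ when $f(\mathbf x)>0$ and $-1$ otherwise. A weight attaining $g^\sigma(\mathbf x)$ is a *winner* of class $\sigma$ at $\mathbf x$, with ties broken by any fixed rule. The hinge risk is

$$\mathcal L(\mathbf W)=\sum_s\omega_s\big(1-y_sf(\mathbf x_s)\big)_+ .$$

Its minimum over all real functions $f$ is denoted by $\mathcal L^*$, and equals twice the Bayes error.

### 2.2. Online AMM and GAMM

**Algorithm 1** Online GAMM

**Inputs:** regularization $\lambda$, duplication parameters $p,\beta$, pruning period $T$, initial model $\mathbf W^{(t_0)}$

For $t=t_0+1,t_0+2,\dots$:

1. Draw $(\mathbf x,y)\sim\mathcal D$ independently of the past. Let $\mathbf w$ and $\bar{\mathbf w}$ be the winners of classes $y$ and $-y$ at $\mathbf x$. Call the example *violated* if $yf(\mathbf x)<1$.
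2. If it is violated, then with probability $p$ store a copy of $\mathbf w$ and set $p\leftarrow\beta p$.
3. Multiply all weights by $1-1/t$.
4. If the example is violated, add $\mathbf x/(\lambda t)$ to $\mathbf w$ and subtract it from $\bar{\mathbf w}$.
5. If $T$ divides $t$, keep one winner of each class at each $\mathbf x_s$, and delete the other stored weights.

Lines 1–4 are the online update of Djuric et al. (2020), and $p=0$ gives online AMM. The usual start is $t_0=0$ with the zero model. Line 5 is our one modification: it replaces pruning by norm with pruning by use. It takes one pass over the data, changes no value $g^\sigma(\mathbf x_s)$, and leaves at most $n$ stored weights per class. The $T$ iterations between two prunings form a *round*.

### 2.3. Connection between GAMM and the perceptron

As for linear SVMs (Panagiotakopoulos & Tsampouka, 2013), it helps to rescale the model as $\mathbf V^{(t)}=\lambda t\,\mathbf W^{(t)}$. From here on, $g^\sigma_s=g^\sigma(\mathbf x_s)$, $f$, and the margins $m_s=y_sf(\mathbf x_s)$ refer to $\mathbf V$.

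The rescaling removes line 3. At time $t\ge1$, example $s$ is violated when $m_s$ is below the *threshold* $\theta=\lambda t$. Its update, which we call a *push*, adds $\mathbf x_s$ to the winner of class $y_s$ and subtracts $\mathbf x_s$ from the winner of class $-y_s$. One iteration changes each $g_s^\sigma$ by at most 1 and each margin by at most 2. We write

$$F_\theta(\mathbf V)=\sum_s\omega_s(\theta-m_s)_+,$$

so that $F_{\lambda t}(\mathbf V^{(t)})=\lambda t\,\mathcal L(\mathbf W^{(t)})$ and $F_\theta\ge\theta\mathcal L^*$.

## 3. Trainability of MM models without duplication

AMM can create hyperplanes from its supply of zero weights, so one might expect duplication to be unnecessary. The following theorem shows otherwise.

**Theorem 1.** *Let $\mathbf x_z=(z,2)/3$. Give $\mathbf x_{-1}$ and $\mathbf x_1$ the label $+1$ and probability $0.49$ each, and give $\mathbf x_0$ the label $-1$ and probability $0.02$. Run Algorithm 1 from the zero model with $p=0$, with or without line 5. For every $\lambda\in(0,1]$ and every $t_0$, with positive probability no iterate classifies all three points correctly. The probability exceeds $0.8$ if $\lambda t_0\ge1+\log_2(1/\lambda)$.*

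*Proof.* With probability $0.98$ the first example is positive and creates a weight $\mathbf w$ of class $+1$. Let $a_t=9\min(\mathbf w^\top\mathbf x_{-1},\mathbf w^\top\mathbf x_1)$ at time $t$, which is initially 3. While $a_t>0$, this weight is the unique winner of its class at all three points, so no other weight of that class is created. Convexity of $g^-$ then gives $f(\mathbf x_0)\ge\min(f(\mathbf x_{-1}),f(\mathbf x_1))$, and some point is misclassified.

Pushing a positive example raises $a_t$ by at least 3, and pushing $\mathbf x_0$ lowers it by 4. If $0<a_t<9\lambda t$, some positive example is violated, because $g^-\ge0$. In that case the conditional expectation of $2^{-a_{t+1}}$ is at most $(0.49/8+0.49+0.02\cdot16)2^{-a_t}<2^{-a_t}$. If $a_t\ge9\lambda t$, then $2^{-a_{t+1}}\le16\cdot2^{-9\lambda t}$. By optional stopping, the probability of reaching $a\le0$ after time $t$ is at most

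$$2^{-a_t}+16\sum_{\tau\ge t}2^{-9\lambda\tau}.$$

A long initial run that alternates the two positive examples makes this bound smaller than 1, which proves the first claim. Under the condition on $t_0$, the bound after the first iteration is at most $1/8+16/511$, which proves the second. □

## 4. Theoretical analysis of GAMM

An arbitrarily small duplication probability removes this failure, and does so on every data set.

**Theorem 2.** *For every distribution $\mathcal D$ as in Section 2.1, there are constants $\varepsilon_0>0$, $T_0$ and $C$ with the following property. Let $T\ge T_0$, $0<\lambda\le\varepsilon_0$ and $0<p\le\varepsilon_0/T$, and run Algorithm 1 from any model and any $t_0$. If $\beta=1$, then almost surely, for all sufficiently large $t$,*

$$\mathcal L(\mathbf W^{(t)})-\mathcal L^*\le\frac{CT\ln t}{\lambda t}\tag{1}$$

*and $\mathbf W^{(t)}$ is a Bayes classifier for $\mathcal D$. For $\beta<1$, the probability of this event tends to 1 as $\beta\to1$.*

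The proof is given in Appendix B. On a training set without conflicting labels, the theorem says that GAMM makes only finitely many mistakes. Thus, the perfect classifier whose existence was shown by Djuric et al. (2020) is also attainable by training. The bound holds for the current iterate, and has the same order as the bound of Shalev-Shwartz et al. (2007) for the convex linear SVM. It concerns the hinge risk, and we make no claim that the norm of the model is minimal.

The proof rests on three lemmas. SGD descends except near finitely many values of the loss (Lemma 1). Duplication can increase any weighted average of the margins (Lemma 2), and can therefore carry the loss past every suboptimal value (Lemma 3).

### 4.1. Descent between critical levels

Let $\alpha$ be a probability vector on the examples. A sequence $s_0,\dots,s_{T-1}$ is *$\delta$-balanced for $\alpha$* if

$$\sum_s\big|\#\{t<\tau:s_t=s\}-\alpha_s\tau\big|\le\delta T\quad\text{for all }\tau\le T.$$

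Independent draws from $\alpha$ are $\delta$-balanced with probability tending to 1 as $T\to\infty$. In particular, for large $T$ there are balanced sequences within the support of $\alpha$.

As a device for the proof, we call a round *forced* if every presented example is pushed, whether or not it is violated. In a forced round, each class evolves without reference to the other. The weighted margin splits accordingly:

$$\sum_s\alpha_sm_s=\Lambda^++\Lambda^-,\qquad\Lambda^\sigma=\sum_s\alpha_s\,\sigma y_s\,g^\sigma_s .$$

**Lemma 1.** *Consider a round without duplication, started from any model with at most $n$ stored weights per class.*

*(a) There are a finite set $\mathcal C\subset[0,1]$ and constants $\kappa,\delta\in(0,1)$ and $T'$, depending only on $\mathcal D$, with the following property. Let $T\ge T'$ and $\lambda\le\delta$, and let the round be $\delta$-balanced for $\omega$, with initial threshold $\theta$. If initially $|F_\theta-c\theta|>7T$ for all $c\in\mathcal C$, then the round lowers $F_\theta$ by at least $\kappa T$.*

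*(b) For each $\alpha$ there are $\kappa_\alpha,\delta_\alpha\in(0,1)$ and $T'_\alpha$ with the following property. Let $T\ge T'_\alpha$, and let the round be forced and $\delta_\alpha$-balanced for $\alpha$. Then each $\Lambda^\sigma$ decreases by at most $\kappa_\alpha T$. If initially $|\Lambda^\sigma|>2T$, then $\Lambda^\sigma$ increases by at least $3\kappa_\alpha T$.*

The proof is given in Appendix A.

### 4.2. The effect of a duplicate

A *script* is a sequence of examples and duplication decisions that fills a whole number of rounds. The next proof cuts off an extreme example, an idea familiar from constructive learning (Marchand et al., 1990), and uses Novikoff's argument to show that the GAMM update can perform the cut.

**Lemma 2.** *Suppose that the examples in the support $S$ of $\alpha$ have distinct feature vectors. There is $T_\alpha$ such that each $T\ge T_\alpha$ admits an $N\ge1$ with the following property. From the start of any round, some forced script of length $N$ on $S$ increases $\sum_s\alpha_sm_s$ by at least $\kappa_\alpha N$.*

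*Proof.* Let $\mathbf x_*$ be an extreme point of the convex hull of $\{\mathbf x_s:s\in S\}$, with label $\sigma$ and weight $\alpha_*$. Because of the bias feature, there is $\mathbf u$ with $\mathbf u^\top\mathbf x_*\ge1$ and $\mathbf u^\top\mathbf x_s\le-1$ for the other $s\in S$.

We first describe a *probe*, which can begin at any model. Let $h_s$ be the current value of $g_s^\sigma$, and let $\mathbf w$ be the winner of class $\sigma$ at $\mathbf x_*$. Push $\mathbf x_*$ with duplication. Class $\sigma$ now consists of all its previous weights and one new weight $\mathbf w+\mathbf d$, where $\mathbf d=\mathbf x_*$. Then repeat the following without duplication, with $\mathbf w+\mathbf d$ denoting the current position of the new weight:

- if $\mathbf d^\top\mathbf x_*<2$, push $\mathbf x_*$;
- otherwise, if some $r\in S$ has $y_r=-\sigma$ and $(\mathbf w+\mathbf d)^\top\mathbf x_r>h_r$, push $r$;
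- otherwise, stop.

We have $\mathbf d^\top\mathbf x_*>0$ throughout. Hence the new weight is the unique winner of class $\sigma$ at each of these pushes, and no other weight of that class moves.

Every push raises $\mathbf u^\top\mathbf d$ by at least 1. A push of $\mathbf x_*$ raises $\|\mathbf d\|^2$ by at most 5. A push of $r$ raises it by at most 1, since $\mathbf d^\top\mathbf x_r>h_r-\mathbf w^\top\mathbf x_r\ge0$. By the Cauchy–Schwarz inequality, the probe stops within $M=5\|\mathbf u\|^2$ pushes.

At that time $g^\sigma$ has risen by at least 2 at $\mathbf x_*$, and is unchanged at the examples of $S$ with label $-\sigma$. It has fallen nowhere, because duplication has preserved all the previous weights. The probe therefore raises $\Lambda^\sigma$ by at least $2\alpha_*$. A round filled with consecutive probes, the last one possibly cut short, raises $\Lambda^\sigma$ by at least $2\alpha_*\lfloor T/M\rfloor-M$.

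Now build the script round by round. If $|\Lambda^\sigma|\le2T$, use a round of probes. Otherwise, use a balanced round on $S$ as in Lemma 1(b). For large $T$, both kinds raise $\Lambda^\sigma$ by at least 1, so at most $4T+1$ rounds consist of probes. Each of these lowers $\Lambda^++\Lambda^-$ by at most $2T$, while each balanced round raises it by at least $2\kappa_\alpha T$. A sufficiently large number of rounds, independent of the starting model, gives the claim. □

A probe may do more harm to the other class than it does good to its own. However, this harm is incurred only for a bounded time, after which SGD amplifies the gain indefinitely.

### 4.3. Escape from suboptimal levels

Next we combine forced scripts into one that the actual algorithm can follow. The method is that of Blackwell's (1956) approachability theorem.

**Lemma 3.** *There are $A$ and $T''$, depending only on $\mathcal D$, such that each $T\ge T''$ admits a $B_0$ with the following property. Let $B\ge B_0$, and suppose that a round starts with threshold $\theta>0$ and $F_\theta-\theta\mathcal L^*\ge AB$. Then some script of length at most $AB$, presenting only violated examples, lowers $F_\theta$ by at least $B$.*

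*Proof.* View $f$ as a vector indexed by the distinct feature vectors $\mathbf x$.

*A target set.* Let $\omega^\pm_{\mathbf x}$ be the probability of $(\mathbf x,\pm1)$. Then $F_\theta=\sum_{\mathbf x}\psi_{\mathbf x}(f(\mathbf x))$, where

$$\psi_{\mathbf x}(z)=\omega^+_{\mathbf x}(\theta-z)_++\omega^-_{\mathbf x}(\theta+z)_+ .$$

The minimizers of $\psi_{\mathbf x}$ form a closed interval $I_{\mathbf x}$. Outside it, the slopes have absolute value at least some $\rho>0$ that depends only on $\mathcal D$. If $I_{\mathbf x}$ is bounded below, then $\omega_{\mathbf x}^+>0$ and $\min I_{\mathbf x}\le\theta$. The symmetric statement holds for the upper end.

Put $L=2B/\rho$. Move the initial value $f(\mathbf x)$ towards $I_{\mathbf x}$ by $L$, stopping if it reaches $I_{\mathbf x}$, and let $J_{\mathbf x}$ be the convex hull of the resulting point and $I_{\mathbf x}$. The box $J=\prod_{\mathbf x}J_{\mathbf x}$ is within distance $\sqrt nL$ of $f$. If $F_\theta-\theta\mathcal L^*\ge L$, some coordinate moves the full distance $L$. In that case, $F_\theta$ is at least $\rho L=2B$ below its initial value everywhere on $J$.

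*Finitely many directions.* Call a unit vector $\zeta$ *admissible* if $(\mathbf x,\operatorname{sign}\zeta_{\mathbf x})$ is an example whenever $\zeta_{\mathbf x}\ne0$. Admissible vectors form a compact set. Apply Lemma 2 to these examples, with weights $|\zeta_{\mathbf x}|/\|\zeta\|_1$. Since $\|\zeta\|_1\ge1$, for $T\ge T_\zeta$ we obtain forced scripts of a length $N_\zeta$ whose effect $\Delta f$ satisfies

$$\langle\zeta,\Delta f\rangle\ge\kappa_\zeta N_\zeta,\qquad\|\Delta f\|\le2\sqrt nN_\zeta.\tag{2}$$

Surround each $\zeta$ by the open ball of radius

$$r_\zeta=\min\Big(\frac{\kappa_\zeta}{4\sqrt n},\ \frac12\min_{\zeta_{\mathbf x}\ne0}|\zeta_{\mathbf x}|\Big),$$

and choose a finite subcover. Over its centers, put $\kappa'=\min\kappa_\zeta$, $r=\min r_\zeta$ and $T''=\max T_\zeta$. None of these depends on $T$. Given $T\ge T''$, put $\bar N=\max N_\zeta$ and $B_0=\max(2\bar N/r,\,8n\bar N/\kappa')$.

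*Approaching the target.* Suppose that the current distance $d$ from $f$ to $J$ exceeds $B_0$. The unit vector $\zeta'$ pointing from $f$ to its projection on $J$ is admissible, so it lies in the ball around some center $\zeta$. Run the script for $\zeta$.

If $\zeta_{\mathbf x}>0$, then $\zeta'_{\mathbf x}\ge r$, and $f(\mathbf x)\le\min J_{\mathbf x}-rd<\theta-2\bar N$. The case $\zeta_{\mathbf x}<0$ is symmetric. Since the threshold only grows, the examples of the script stay violated throughout it, and no forcing is needed. By (2), $\langle\zeta',\Delta f\rangle\ge\kappa'N_\zeta/2$. The new squared distance is therefore at most

$$d^2-\kappa'N_\zeta d+4nN_\zeta^2\le d^2-\kappa'N_\zeta d/2\le(d-\kappa'N_\zeta/4)^2 .$$

Repeating this, we reach $d\le B_0$ within $4\sqrt nL/\kappa'$ iterations. As $F_\theta$ is 1-Lipschitz in $f$, it has then fallen by at least $2B-B_0\ge B$. The lemma holds with $A=8\sqrt n/(\rho\kappa')$, which also ensures $AB\ge L$. □

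## 5. Conclusion

We showed that exact duplication makes SGD training of two-class MM models globally convergent on every finite data set, and that the same algorithm can fail without it. This gives a theoretical basis for the advantage of GAMM over AMM.

The result has several limitations. The constants come from compactness arguments, and the wait for an escape may be very long. The theorem requires a small duplication probability, so it need not cover the value $p=0.2$ used in the experiments of Djuric et al. (2020). Multi-class problems are covered through one-versus-rest training, but we leave open the joint multi-class update, for which the classes do not decouple as in Section 4.1. Distributions with infinite support also remain open.

## Appendix A. Proof of Lemma 1

The loss has both convex and concave kinks, so the descent inequality for smooth functions does not apply. We use the following finite-time form of the descent property of subgradient trajectories (cf. Davis et al., 2020).

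**Lemma 4.** *For each $\varepsilon\in(0,1)$ there are $\delta\in(0,1)$ and $T_\varepsilon$ such that the following holds for $T\ge T_\varepsilon$. Let $P_s,Q_s$ be convex 1-Lipschitz functions on a Euclidean space of any dimension, and put $\Phi=\sum_s\alpha_s(P_s-Q_s)$. Let $s_0,\dots,s_{T-1}$ be $\delta$-balanced for $\alpha$. Let $V_{t+1}=V_t-a_t+q_t$, where $q_t\in\partial Q_{s_t}(V_t)$, $\|a_t\|\le1$, and*

$$P_{s_t}(U)\ge P_{s_t}(V_t)+\langle a_t,U-V_t\rangle-\delta T\quad\text{for all }U.$$

*Then there is a window of consecutive steps whose example frequencies are within $\varepsilon$ of $\alpha$ in $\ell_1$ norm, and whose average step $\bar v$ satisfies*

$$\Phi(V_T)-\Phi(V_0)\le-\tfrac12T\|\bar v\|^2+6\varepsilon T.\tag{3}$$

*Proof.* Put $K=\lceil68/\varepsilon^2\rceil$, $T_\varepsilon=2^K/\varepsilon$, $\delta=\varepsilon^2/(22\cdot2^K)$ and $\ell_0=\lfloor\varepsilon T/2^K\rfloor$. Each length $\ell=2^j\ell_0$ with $0\le j<K$ satisfies

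$$11\delta T\le\varepsilon\ell,\qquad\ell\le\varepsilon T/2.\tag{4}$$

Extend $V_t$ by $V_0$ for $t<0$ and by $V_T$ for $t>T$. Write $v_t=V_{t+1}-V_t$ and $b_t=V_t-V_{t-\ell}$, and note that $\|v_t\|\le2$.

*Choice of the length.* Let $\hat v(\xi)=\sum_tv_te^{-\mathrm it\xi}$. For $1\le h\le\ell$ and $|\xi|\le\pi$, we have $|e^{\mathrm ih\xi}-1|\le\min(\ell|\xi|,2)$ and $|\sum_{k=1}^\ell e^{-\mathrm ik\xi}|\le\min(\ell,\pi/|\xi|)$. With $\chi(z)=\min(z,2\pi/z)^2$, Parseval's identity gives

$$\sum_{t\in\mathbb Z}\|b_{t+h}-b_t\|^2\le\frac{\ell^2}{2\pi}\int_{-\pi}^\pi\|\hat v(\xi)\|^2\chi(\ell|\xi|)\,d\xi .$$

Summing two geometric series shows that $\sum_j\chi(2^jz)\le16\pi/3<17$. Also, $\sum_t\|v_t\|^2\le4T$. Hence, for one of the $K$ lengths, the right side is at most $68\ell^2T/K\le\varepsilon^2\ell^2T$. Fix this $\ell$. By the Cauchy–Schwarz inequality,

$$\sum_{t=0}^{T-1}\|b_{t+h}-b_t\|\le\varepsilon\ell T\qquad(1\le h\le\ell).\tag{5}$$

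*Convexity.* We compare $P_s$ with the past and $Q_s$ with the future. Let

$$\phi_{s,t}=P_s(V_t)-P_s(V_{t-\ell})-Q_s(V_{t+\ell})+Q_s(V_t).$$

The two subgradient inequalities give

$$\phi_{s_t,t}\le\langle a_t,b_t\rangle-\langle q_t,b_{t+\ell}\rangle+\delta T\le-\langle v_t,b_t\rangle+\|b_{t+\ell}-b_t\|+\delta T.$$

Moreover, by (5),

$$\sum_{t\in\mathbb Z}\|b_t\|^2=\sum_{t=0}^{T-1}\sum_{h=1}^\ell\langle v_t,b_{t+h}\rangle\le\ell\sum_{t=0}^{T-1}\langle v_t,b_t\rangle+2\varepsilon\ell^2T .$$

It follows that

$$\sum_{t=0}^{T-1}\phi_{s_t,t}\le-\frac1\ell\sum_{t\in\mathbb Z}\|b_t\|^2+3\varepsilon\ell T+\delta T^2.\tag{6}$$

*Averaging over examples.* We have $|\phi_{s,t}|\le4\ell$ and $|\phi_{s,t+1}-\phi_{s,t}|\le8$. By balance and summation by parts, the left side of (6) is within $\delta T(4\ell+8T)\le10\delta T^2$ of $\sum_{t=0}^{T-1}\sum_s\alpha_s\phi_{s,t}$. The latter sum telescopes, and is within $4\ell^2$ of $\ell(\Phi(V_T)-\Phi(V_0))$. Using (4), we obtain

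$$\Phi(V_T)-\Phi(V_0)\le-\sum_{t\in\mathbb Z}\|b_t/\ell\|^2+6\varepsilon T .$$

Among the at least $T/2$ indices $t\in[\ell,T]$, choose one minimizing $\|b_t\|$. The window from $t-\ell$ to $t$ satisfies (3), and its frequencies are within $2\delta T/\ell\le\varepsilon$ of $\alpha$. □

**Proof of Lemma 1(a).** For each class, list its stored weights at the start of the round, padded with zeros, as $\mathbf w^\sigma_1,\dots,\mathbf w^\sigma_n$. Append $T+1$ *spare* zero weights, and write $\mathbf w_0^\sigma=\mathbf 0$. Until the final pruning, which does not affect $F_\theta$, the round takes place in the Euclidean space of these two lists. Put

$$P_s=\max(\theta+g_s^{-y_s},\,g_s^{y_s}),\qquad Q_s=g_s^{y_s},$$

so that $\Phi=F_\theta$ when $\alpha=\omega$. Each iteration has the form required by Lemma 4, with $a_t$ a subgradient of $P_s$ computed at the current threshold. That threshold exceeds $\theta$ by at most $\lambda T\le\delta T$, which is the error the lemma allows.

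Consider the following system in non-negative unknowns $\nu^\sigma_{js}$, $0\le j\le n$, and $\bar\nu_s$:

$$\sum_{j=0}^n\nu^\sigma_{js}+\bar\nu_s=\omega_s\quad(\text{all }\sigma,s),\qquad\sum_s\nu^\sigma_{js}y_s\mathbf x_s=\mathbf 0\quad(\text{all }\sigma,\ j\ge1).\tag{7}$$

Call a set of unknowns *solvable* if (7) has a solution vanishing outside that set. Fix one such solution for each solvable set, and let $\mathcal C$ consist of the corresponding numbers $1-\sum_s\bar\nu_s$. By compactness, there is $\gamma\in(0,1)$ such that every vector with entries in $[0,1]$ and unsolvable support misses some equation of (7) by more than $\gamma$. Both $\mathcal C$ and $\gamma$ depend only on $\mathcal D$.

Apply Lemma 4 with $\varepsilon=\gamma^2/24$, and put $\kappa=\gamma^2/4$. If $\|\bar v\|>\gamma$, then (3) gives the required decrease. We show that $\|\bar v\|\le\gamma$ contradicts the hypothesis.

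Let $\nu^\sigma_{js}$ be the fraction of the window in which $s$ is pushed and moves weight $j$ of class $\sigma$, where $j=0$ stands for any spare weight. Let $\bar\nu_s$ be the fraction in which $s$ is drawn but not pushed. If $\|\bar v\|\le\gamma$, these numbers satisfy every equation of (7) within $\gamma$, so their support is solvable. Replace them by the exact solution fixed for that support, and put $\hat\omega_s=\omega_s-\bar\nu_s$.

Every positive entry of this solution corresponds to an event that occurred during the round. Consequently, at the start of the round:

- $\hat\omega_s>0$ implies $m_s\le\theta+3T$;
- $\bar\nu_s>0$ implies $m_s\ge\theta-2T$;
- $\nu_{js}^\sigma>0$ implies $|g_s^\sigma-(\mathbf w_j^\sigma)^\top\mathbf x_s|\le2T$.

The first two facts show that $F_\theta$ is within $3T$ of $\sum_s\hat\omega_s(\theta-m_s)$. The third, together with (7) and $\mathbf w^\sigma_0=\mathbf 0$, gives

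$$\Big|\sum_s\hat\omega_sy_sg_s^\sigma\Big|\le\Big|\sum_j(\mathbf w_j^\sigma)^\top\sum_s\nu^\sigma_{js}y_s\mathbf x_s\Big|+2T=2T.\tag{8}$$

Thus $|\sum_s\hat\omega_sm_s|\le4T$, and $|F_\theta-c\theta|\le7T$ for $c=\sum_s\hat\omega_s\in\mathcal C$, a contradiction. □

**Proof of Lemma 1(b).** Use only the list of class $\sigma$. Take $(P_s,Q_s)=(0,g_s^\sigma)$ if $y_s=\sigma$, and $(g_s^\sigma,0)$ otherwise. Then $\Phi=-\Lambda^\sigma$, and forced pushes have the form required by Lemma 4.

Define $\gamma$ as above from the system (7) for a single class, with $\alpha$ in place of $\omega$ and without the unknowns $\bar\nu_s$. This system is the same for both classes. With $\varepsilon=\gamma^2/48$ and $\kappa_\alpha=\gamma^2/8$, inequality (3) shows that $\Lambda^\sigma$ increases by at least $T\|\bar v\|^2/2-\kappa_\alpha T$. This is always at least $-\kappa_\alpha T$, and is at least $3\kappa_\alpha T$ if $\|\bar v\|>\gamma$. If $\|\bar v\|\le\gamma$, the argument leading to (8), now with $\hat\omega=\alpha$, gives $|\Lambda^\sigma|\le2T$ at the start of the round. □

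## Appendix B. Proof of Theorem 2

As in the pocket convergence theorem (Gallant, 1990), we use the fact that a favorable finite sequence of draws eventually occurs. Exponential drift bounds in the style of Hajek (1982) then show that its gain can be kept forever.

Take $\kappa,\delta,\mathcal C,T'$ from Lemma 1(a), and $A,T''$ from Lemma 3. Put $\varepsilon_0=\min(\delta,\kappa/32,1/(2A))$. Choose $T_0\ge\max(T',T'')$ so that, for $T\ge T_0$, a round is $\delta$-balanced for $\omega$ with probability at least $1-\kappa/32$.

Let $c_0=\mathcal L^*$, and let $c_1<\dots<c_k$ be the elements of $\mathcal C$ above $c_0$. For $iT>t_0$, let $\mathcal F_i$ be the history up to time $iT$, and define

$$\theta_i=\lambda iT,\qquad Z_i^j=F_{\theta_i}(\mathbf V^{(iT)})-c_j\theta_i .$$

We have $Z^0_i\ge0$. The growth of the threshold changes $Z^j$ by at most $\lambda$ per iteration, so $|Z^j_{i+1}-Z^j_i|\le3T$.

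**Step 1: drift.** Call $i$ *regular* if $|Z_i^j|>7T$ for all $j$. Since $F_\theta\ge c_0\theta$, the loss is then more than $7T$ away from $c\theta_i$ for every $c\in\mathcal C$. With conditional probability at least $1-\kappa/16$, the next round is balanced and has no duplication. Lemma 1(a) then gives $Z^j_{i+1}-Z^j_i\le-3\kappa T/4$. Hence, for regular $i$,

$$\mathbb E[Z^j_{i+1}-Z^j_i\mid\mathcal F_i]\le-\kappa T/2.\tag{9}$$

Put $\mu=\kappa/(36T)$ and $\varrho=1-\kappa^2/144$. Since $e^z\le1+z+z^2$ for $|z|\le1$, for regular $i$ we also have

$$\mathbb E[e^{\mu Z^j_{i+1}}\mid\mathcal F_i]\le\varrho\,e^{\mu Z_i^j}.\tag{10}$$

**Step 2: returns to a level are unlikely.** Let $1\le j\le k$, and let $\Delta$ be the smallest gap between consecutive $c_j$. If $Z_i^j<-7T$, then either $i$ is regular, or the loss is near a lower level and $Z_i^j\le7T-\Delta\theta_i$. In both cases,

$$\mathbb E[e^{\mu Z^j_{i+1}}\mid\mathcal F_i]\le e^{\mu Z_i^j}+e^{\mu(10T-\Delta\theta_i)}.$$

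Let $E_j$ be the event that $Z_i^j<-7T$ for all large $i$. Optional stopping at the first $i'\ge i$ with $Z_{i'}^j\ge-7T$ yields

$$1-\mathbb P(E_j\mid\mathcal F_i)\le e^{\mu(Z_i^j+7T)}+\eta_i,\qquad\eta_i=\sum_{i'\ge i}e^{\mu(17T-\Delta\theta_{i'})}\to0.\tag{11}$$

**Step 3: every suboptimal level is left behind.** Let $\beta=1$. We prove $\mathbb P(E_j)=1$ by downward induction on $j\ge1$, taking $E_{k+1}$ to be the sure event.

Suppose that $\mathbb P(E_{j+1})=1$. Then almost surely $Z^j_i\le7T$ infinitely often. Otherwise all large $i$ would be regular, and (9), with the strong law for martingales with bounded increments, would give $Z_i^j\to-\infty$, a contradiction.

Fix $B\ge B_0$ so large that $B'=B/2-7T$ satisfies $e^{\mu(7T-B')}\le1/4$. Consider any $i$ with $Z_i^j\le7T$ that is large enough to have $\eta_i\le1/4$ and $\Delta\theta_i\ge AB+B'$.

If $Z_i^j\le-B'$, then (11) gives $\mathbb P(E_j\mid\mathcal F_i)\ge1/2$. Otherwise $Z_i^0\ge AB$, and Lemma 3 supplies a script. The algorithm follows it with conditional probability at least

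$$q=\big(p(1-p)\min_s\omega_s\big)^{AB}>0 .$$

At the end of the script, $Z^j\le7T-B+\lambda AB\le-B'$, and (11) applies from there. In both cases, $\mathbb P(E_j\mid\mathcal F_i)\ge q/2$.

Almost surely this inequality holds for infinitely many $i$. By Lévy's zero-one law, $\mathbb P(E_j\mid\mathcal F_i)$ converges almost surely to the indicator of $E_j$. Therefore $\mathbb P(E_j)=1$.

**Step 4: the rate.** Fix $i_0$, and let $G_i$ be the event that $Z^1_{i'}<-7T$ for all $i_0\le i'\le i$. If $k=0$, let $G_i$ be the sure event. On $G_i$, either $i$ is regular or $Z_i^0\le7T$. By (10),

$$\mathbb E\big[e^{\mu Z^0_{i+1}}\mathbf 1_{G_{i+1}}\big]\le\varrho\,\mathbb E\big[e^{\mu Z^0_i}\mathbf 1_{G_i}\big]+e^{10\mu T},$$

so these expectations are bounded. By Markov's inequality, the event $G_i\cap\{Z_i^0>(2/\mu)\ln i\}$ has probability $O(i^{-2})$. The Borel–Cantelli lemma, applied for every $i_0$, shows that almost surely on $E_1$ we have $Z_i^0\le(72T/\kappa)\ln i$ for all large $i$.

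The quantity $\lambda t(\mathcal L(\mathbf W^{(t)})-\mathcal L^*)$ equals $Z_i^0$ at $t=iT$, and changes by at most $3T$ within a round. This proves (1) with $C=73/\kappa$. Predicting the less likely label at $\mathbf x$ costs at least $|\omega^+_{\mathbf x}-\omega^-_{\mathbf x}|$ in excess hinge risk. As there are finitely many $\mathbf x$, inequality (1) implies that the model is a Bayes classifier for all large $t$.

**Step 5: decaying duplication.** Steps 1, 2 and 4 use only an upper bound on the duplication probability, so they hold for every $\beta\in(0,1]$. It remains to show that $\mathbb P(E_1)\to1$ as $\beta\to1$, and we may assume $k\ge1$. By (11), for every $i$,

$$1-\mathbb P(E_1)\le\mathbb E\min\big(1,e^{\mu(Z_i^1+7T)}\big)+\eta_i .$$

For $\beta=1$, Steps 3 and 4 give $Z_i^1=Z_i^0-(c_1-c_0)\theta_i\to-\infty$ almost surely, so the right side tends to 0 as $i\to\infty$. For fixed $i$, the right side is continuous in $\beta$, because there are finitely many histories up to time $iT$ and their probabilities are polynomials in $\beta$. Choosing $i$ large and then $\beta$ close to 1 completes the proof. □
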